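# Selective Coding Is Optimal on the Gaussian Primitive Relay Channel Among Point-to-Point Capacity-Achieving Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source with no channel knowledge reaches a destination over a Gaussian direct link and through relays. The relays hear the source in independent Gaussian noise and have noiseless links of finite rate to the destination. In the Selective Coding Strategy (SCS), a relay decodes when it can and otherwise compresses, making no use of the codebook. We prove a converse for this rule. It holds for every source code that achieves the capacity of a point-to-point Gaussian channel, and for arbitrary relay functions designed with knowledge of that code. With one relay, the error probability tends to one in every channel state where the coding rate exceeds the SCS rate. This determines the best error probability of such codes under any fading density. With several relays, the same converse holds in the states where the non-decoding relays could not decode even by pooling their observations. In the other states our bound is tight only to first order at low rates. Two consequences concern unrestricted codes. We find the exact link rate at which a two-state compound relay channel reaches the capacity of its relay-free state, and we exhibit relay channels whose capacity no point-to-point capacity-achieving code can approach.

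## I. Introduction

Cover and El Gamal introduced the two basic ways of relaying, decode-and-forward (DF) and compress-and-forward (CF) [1]. Both were extended to networks in [2], and CF was developed further into Noisy Network Coding [3]. Neither scheme dominates the other.

The choice between them is delicate in a composite network, whose state is drawn once and is unknown to the source. Katz and Shamai studied sources that do not even know whether a relay is present [4]. Behboodi and Piantanida proposed SCS, in which each relay chooses DF or CF from its channel measurements [5], [6]. A related decoding option appears in [7], and a lattice version in [8]. These schemes leave a gap to the cut-set bound, and they have an apparent weakness. A relay that barely fails to decode can still narrow the message down to a list of very small rate, yet CF discards this list and treats the observation as white noise. Whether a better relay function exists was left open.

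Existing converses do not answer this. CF is optimal when the relays are denied the codebook [9]–[11], but that assumption removes the question. The bounds of [12]–[15] apply to all codes and improve on the cut-set bound, but leave a gap to CF. Capacity-achieving codes are known to give no estimation gain below their threshold [16]. Bennatan, Shamai and Calderbank proved that such codes gain nothing from partial decoding on binary-input Gaussian interference channels, and discussed the corresponding limitation for relays [17]. A recent preprint [18] announces a relay capacity formula by an argument involving codebooks that fill the relay's output space; nothing below depends on it.

In this paper the source may use any *good* code, meaning one that works on the direct link alone at every signal-to-noise ratio (SNR) above the Shannon limit. This is the requirement that nothing be lost when the relays are absent. The code need not be random, and it may be designed jointly with the relays. For one relay with a noiseless link to the destination (the primitive relay channel), we show that no relay function improves on SCS, at any SNRs and any link rate. The result extends to several relays under a condition on the SNRs of those that cannot decode. We also treat an in-band relay that cannot decode and whose own codeword is recoverable once the message is known. The exact answer for several relays in general states, and for general in-band relays, remains open.

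The proof starts from the transport coupling of Bai, Wu and Özgür [13], which correlates the destination's noise with the part of the relay's observation that the relay's message leaves undescribed. The new step is to redraw the codeword from its posterior distribution. For a good code, the redrawn word explains the destination's observations as well as the true one, and this makes the bound tight.

The model is set up in Section II and the results are stated in Section III. Sections IV and V contain the proofs. Section VI evaluates the error probability under slow Rayleigh fading.

## II. Problem Definition

Let $\mathcal N=\{1,\dots,N\}$ index the relays. For an input $X\in\mathbb R^n$, the destination and the relays observe

$$
Y=\sqrt{s_0}\,X+\Xi_0,\qquad Z_k=\sqrt{s_k}\,X+\Xi_k,\quad k\in\mathcal N,
$$

where the $\Xi_k$ are independent standard Gaussian vectors. Relay $k$ has a noiseless link of fixed rate $c_k<\infty$ to the destination. The relays do not hear one another.

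The state $\theta=(\theta_d,\theta_r)$ consists of $\theta_d=s_0$ and $\theta_r=(s_1,\dots,s_N)$, and is drawn once from a law $\mathbb P_\theta$. As in [5], the destination knows $\theta$, the relays know $\theta_r$, and the source knows neither. Logarithms are natural, $\mathsf C(x)=\frac12\log(1+x)$, and $Z_{\mathcal S}=(Z_k)_{k\in\mathcal S}$. For a rate $r>0$, the threshold SNR $\gamma$ is defined by $\mathsf C(\gamma)=r$.

**Definition 1 (code).** A code of length $n$ has three parts:

- a set of $M_n$ distinct codewords with $|x|^2\le n$, on which $X$ is uniform;
- relay functions $U_k=f_{k,\theta_r}(Z_k)$, with at most $e^{nc_k}$ values;
- a decoder $\phi_\theta(U_{\mathcal N},Y)$.

The relay functions and the decoder may depend on the codebook and may use private randomness. Sequences of codes may be indexed by any infinite set of block lengths.

**Definition 2 (good codes and achievability).** A sequence of codebooks is *good at rate* $r$ if $\frac1n\log M_n\to r$ and, for every $s>\gamma$, the codeword can be decoded from $\sqrt s\,X+\Xi_0$ with vanishing average error probability. We write $\bar\epsilon_{\rm g}(r)$ for the infimum of

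$$
\limsup_{n\to\infty}\ \mathbb E_\theta\big[\Pr\{\phi_\theta(U_{\mathcal N},Y)\ne X\mid\theta\}\big]
$$

over all sequences of codes whose codebooks are good at rate $r$.

## III. Composite Multiple Relay Networks

Suppose the relays in $\mathcal V\subseteq\mathcal N$ compress and those in $\mathcal V^c$ decode. Define

$$
R_{\rm CF}(\mathcal V,\theta)=\max_{a\in[0,\infty)^{\mathcal V}}\ \min_{\mathcal S\subseteq\mathcal V}\Big\{\mathsf C\Big(s_0+\sum_{k\in\mathcal V\setminus\mathcal S}s_k(1-e^{-2a_k})\Big)+\sum_{k\in\mathcal S}(c_k-a_k)\Big\},\tag{1}
$$

$$
R_{\rm SCS}(\theta)=\max_{\mathcal V\subseteq\mathcal N}\ \min\Big\{\min_{k\in\mathcal V^c}\mathsf C(s_k),\ R_{\rm CF}(\mathcal V,\theta)+\sum_{k\in\mathcal V^c}c_k\Big\},\tag{2}
$$

where an empty minimum is $+\infty$. The parameter $a_k$ corresponds to Gaussian quantization noise of variance $1/(e^{2a_k}-1)$. Both functions are continuous in $\theta$ and at least $\mathsf C(s_0)$, and $R_{\rm CF}$ is strictly increasing in $s_0$.

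**Theorem 1 (Strong converse for SCS).** *Let the codebooks be good at rate $r$, and fix a state $\theta$. Suppose that either*

*(a) $R_{\rm SCS}(\theta)<r$ and*

$$
\sum_{k\in\mathcal N:\ s_k<\gamma}s_k<\gamma,\tag{3}
$$

*or (b) $R_{\rm SCS}(\theta)<\frac12\log(1+2r)$.*

*Then the error probability in state $\theta$ tends to one for all relay functions and decoders, even if every relay knows $\theta$.*

Condition (3) says that the relays below the threshold remain below it when they combine their observations. It is automatic when at most one relay is below the threshold, and in particular when $N=1$. Part (b) needs no such condition. It is tight to first order at low rates, uniformly in $N$, because $\frac12\log(1+2r)\ge r-r^2$.

The core of the proof is the following inequality. For a good code and arbitrary relay functions, if $\sum_{k\in\mathcal T}s_k<\gamma$, then

$$
\frac1nI(X;U_{\mathcal T},Y)\le\mathsf C\Big(s_0+\sum_{k\in\mathcal T}s_k\big(1-e^{-2H(U_k|X)/n}\big)\Big)+o(1).\tag{4}
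$$

This is the bound for an i.i.d. Gaussian input, and Gaussian quantization attains it for that input. It does not follow merely from the closeness of the outputs to white noise. Indeed, whenever communication succeeds, $(Z_{\mathcal N},Y)$ determines the codeword.

We now average over the state.

**Theorem 2 (Optimal error probability with partial channel knowledge).** *For every $\mathbb P_\theta$,*

$$
\mathbb P_\theta\{\text{(a) or (b) holds}\}\le\bar\epsilon_{\rm g}(r)\le\mathbb P_\theta\{R_{\rm SCS}(\theta)\le r\}.\tag{5}
$$

*Suppose that $\theta$ has a density, and that either $N=1$ or $s_0\ge\gamma e^{-\min_kc_k}$ almost surely. Then*

$$
\bar\epsilon_{\rm g}(r)=\mathbb P_\theta\{R_{\rm SCS}(\theta)<r\},\tag{6}
$$

*and revealing $\theta_d$ to the relays does not lower this value.*

When goodness is forced by the channel, Theorem 1 gives an exact statement about all codes.

**Corollary 1 (A compound relay channel).** *Let $N=1$ and $0<s_0<\gamma$. Consider the two states $(\gamma,0)$ and $(s_0,s_1)$, known to the relay and the destination but not to the source. The compound capacity, over unrestricted codes, equals $\mathsf C(\gamma)$ if and only if*

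$$
c_1\ge\mathsf C(\gamma)-\mathsf C(s_0)+
\begin{cases}
0,& s_1\ge\gamma,\\[2pt]
\frac12\log\dfrac{s_1}{s_0+s_1-\gamma},&\gamma-s_0<s_1<\gamma,\\[6pt]
\infty,& s_1\le\gamma-s_0.
\end{cases}\tag{7}
$$

The cut-set bound would give $0$ in the second line as well. As $s_1$ drops below $\gamma$, the required link rate jumps by $\frac12\log(\gamma/s_0)$. A relay that almost decodes therefore pays the full price of compression.

The restriction to good codes cannot be removed from Theorem 1, since sharing time between DF and CF can beat both [1], [19]. It follows that good codes can be strictly suboptimal for relaying.

**Corollary 2 (Good codes can miss the relay capacity).** *Let $N=1$, $0<s_0<s_1$ and $c_1=\mathsf C(s_1)-\mathsf C(s_0)+\frac12\log(s_1/s_0)$. The capacity of this fixed channel exceeds $\mathsf C(s_1)$. However, every good code of rate above $\mathsf C(s_1)$ has error probability tending to one, whatever the relay does.*

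Finally, consider the standard full-duplex relay channel. The noiseless link is removed, and

$$
Y=\sqrt{s_0}\,X+\sqrt{s_{\rm r}}\,X_1+\Xi_0 .
$$

Here $|X_1|^2\le n$, and the $i$-th symbol of $X_1$ is a function of the first $i-1$ symbols of $Z_1$. Call the relay *digital* if $X_1$ takes countably many values and $H(X_1|X,Y)=o(n)$. This includes the usual DF and CF schemes and excludes amplify-and-forward.

**Theorem 3 (In-band digital relay).** *Suppose that a good code of rate $r>\mathsf C(s_1)>0$ is decoded with vanishing error probability using a digital relay. Then $r$ is at most the Gaussian CF rate:*

$$
r\le\mathsf C\Big(s_0+\frac{s_1s_{\rm r}}{1+s_0+s_1+s_{\rm r}}\Big).
$$

## IV. Proof of Theorem 1

For a random vector $S\in\mathbb R^n$, write $\operatorname{ep}(S|W)=e^{2h(S|W)/n}/(2\pi e)$. We use three standard facts.

- *Conditional entropy power inequality* [20]. If $S$ and $S'$ are independent given $W$, then $\operatorname{ep}(S+S'|W)\ge\operatorname{ep}(S|W)+\operatorname{ep}(S'|W)$.
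- *I-MMSE identity* [21]. Let $X$ be square integrable and let $G$ be standard Gaussian and independent of $(X,W)$. The derivative of $I(X;\sqrt\tau X+G|W)$ in $\tau$ is half the minimum mean squared error of $X$ given $(\sqrt\tau X+G,W)$.
- *Gaussian Poincaré inequality.* A $K$-Lipschitz function of a standard Gaussian vector has variance at most $K^2$.

### A. Two entropy inequalities

Let $\mathbb E|S|^2<\infty$ and $h(S|W)>-\infty$. Let $F_i$ be the conditional distribution function of the coordinate $S_i$ given $(S^{i-1},W)$. With $\Phi$ the standard normal distribution function, the *Knothe transform* of $S$ given $W$ is the vector $\Gamma$ with coordinates $\Gamma_i=\Phi^{-1}(F_i(S_i))$. It is standard Gaussian and independent of $W$.

On the interval where $0<F_i<1$, the coordinate $\Gamma_i$ is a nondecreasing, locally absolutely continuous function of $S_i$. Its derivative is $D_i=F_i'(S_i)/\Phi'(\Gamma_i)$, so

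$$
\frac1n\sum_i\mathbb E\log D_i=-\frac12\log\operatorname{ep}(S|W).\tag{8}
$$

The next lemma uses this map in the manner of [22], [23]. Its consequence (10) is a known sharp form of Talagrand's inequality; see [13].

**Lemma 1.** *Let $\Gamma$ be the Knothe transform of $S$ given $W$, and let $A$ be a random variable with $h(S|A,W)>-\infty$. For every $\lambda>0$ and every function $\psi$ with values in $\mathbb R^n$,*

$$
\Big(\frac1n\mathbb E\big|\Gamma+\lambda S-\psi(A,W)\big|^2\Big)^{1/2}\ge e^{-I(A;S|W)/n}+\lambda\sqrt{\operatorname{ep}(S|A,W)}.\tag{9}
$$

*In particular,*

$$
\mathbb E\langle\Gamma,S\rangle\ge n\sqrt{\operatorname{ep}(S|W)}.\tag{10}
$$

*Proof.* Put $\Psi=\Gamma+\lambda S-\psi(A,W)$, which we may assume square integrable. Given $(A,W,S^{i-1})$, the coordinate $\Psi_i$ is a strictly increasing, locally absolutely continuous function of $S_i$ with derivative $D_i+\lambda$. Hence

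$$
h(\Psi_i)\ge h(\Psi_i|A,W,S^{i-1})=h(S_i|A,W,S^{i-1})+\mathbb E\log(D_i+\lambda).
$$

The function $u\mapsto\log(e^u+\lambda)$ is convex. By Jensen's inequality and (8),

$$
\frac1n\sum_i\mathbb E\log(D_i+\lambda)\ge\log\big(\operatorname{ep}(S|W)^{-1/2}+\lambda\big).
$$

Also $\sum_ih(\Psi_i)\le\frac n2\log(2\pi e\,\mathbb E|\Psi|^2/n)$. Together these give

$$
\tfrac1n\mathbb E|\Psi|^2\ge\operatorname{ep}(S|A,W)\big(\operatorname{ep}(S|W)^{-1/2}+\lambda\big)^2,
$$

which is (9). For (10), take $A$ constant and $\psi=0$, square (9), and let $\lambda\to0$. ∎

The main tool compares an arbitrary observation $S$ of $X$ with a Gaussian observation. It assumes nothing about the entropy of $X$, which may be discrete.

**Lemma 2 (Resampling inequality).** *Fix $b,m>0$ with $bm<1$, and fix $t\in[0,b]$. For each $n$, let $X,S\in\mathbb R^n$ be square integrable and let $W$ be a random variable. Let $L=m_nS+\psi_n(W)$, where $m_n\to m$. Assume that*

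1. *$\operatorname{ep}(S|X,W)\ge b-o(1)$;*
2. *$\mathbb E|X-L|^2\le nm+o(n)$;*
3. *$\mathbb E|\hat X-L|^2=o(n)$, where $\hat X=\mathbb E[X|S,W]$.*

*Let $Y_t=\sqrt tX+G$, with $G$ standard Gaussian and independent of $(X,W)$. Then*

$$
I(X;Y_t|W)\le I(X;S|W)+\frac n2\log\big(1-(b-t)m\big)+o(n).\tag{11}
$$

*Proof.* *Step 1: coupling.* The left side of (11) depends only on the law of $(X,W,G)$, so we may choose how $G$ depends on $S$. Let $\Gamma$ be the Knothe transform of $S$ given $(X,W)$. Let $G'$ be a standard Gaussian vector independent of $(X,S,W)$, and take

$$
G=\sqrt{t/b}\;\Gamma+\sqrt{1-t/b}\;G'.
$$

This vector is standard Gaussian and independent of $(X,W)$. By (10) and assumption 1,

$$
\mathbb E\langle G,S\rangle\ge n\sqrt t-o(n).\tag{12}
$$

*Step 2: resampling.* Draw $X'$ from the law of $X$ given $(S,W)$, conditionally independently of $(X,G')$. Then $(X',S,W)$ has the law of $(X,S,W)$, and $X'$ is independent of $Y_t$ given $(S,W)$. By assumption 2,

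$$
\mathbb E|X-X'|^2=2\,\mathbb E|X-\hat X|^2\le2nm+o(n).
$$

Assumption 3, the Cauchy–Schwarz inequality, the independence of $G$ and $W$, and (12) give

$$
\mathbb E\langle G,X'\rangle=\mathbb E\langle G,\hat X\rangle=m_n\mathbb E\langle G,S\rangle+o(n)\ge nm\sqrt t-o(n).
$$

Since $\mathbb E\langle G,X\rangle=0$, we obtain

$$
\mathbb E|Y_t-\sqrt tX'|^2=n+t\,\mathbb E|X-X'|^2-2\sqrt t\,\mathbb E\langle G,X'\rangle\le n+o(n).
$$

Thus $X'$ fits $Y_t$ as well as $X$ does, and

$$
h(Y_t|X',W)\le\tfrac n2\log(2\pi e)+o(n)=h(Y_t|X,W)+o(n).\tag{13}
$$

Using the conditional independence of $X'$ and $Y_t$, we get

$$
I(X;Y_t|W)\le I(X';Y_t|W)+o(n)=I(X;S|W)-I(X';S|Y_t,W)+o(n).\tag{14}
$$

This proves (11) when $t=b$.

*Step 3: the case $t<b$.* We have

$$
h(Y_t|X',S,W)\ge h(Y_t|X,X',S,W)=\tfrac n2\log\big(2\pi e(1-t/b)\big).
$$

With (13), this gives $I(S;Y_t|X',W)\le-\frac n2\log(1-t/b)+o(n)$. Assumption 1 then yields

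$$
\operatorname{ep}(S|X',Y_t,W)\ge b-t-o(1).
$$

Let $\Gamma'$ be the Knothe transform of $S$ given $(Y_t,W)$. Since $\mathbb E[X'|S,Y_t,W]=\hat X$, assumption 3 gives $\mathbb E\langle\Gamma',L-X'\rangle=o(n)$. Therefore, for fixed $\lambda>0$,

$$
\tfrac1n\mathbb E|\Gamma'+\lambda(L-X')|^2\le1+\lambda^2m+o(1).
$$

Apply (9) with $A=X'$, with $(Y_t,W)$ in place of $W$, and with $\lambda m_n$ in place of $\lambda$:

$$
e^{-I(X';S|Y_t,W)/n}\le\sqrt{1+\lambda^2m}-\lambda m\sqrt{b-t}+o(1).
$$

For $\lambda^2=(b-t)/(1-(b-t)m)$, the right side equals $\sqrt{1-(b-t)m}+o(1)$. Substituting in (14) proves (11). ∎

### B. Good codes below their threshold

Fix good codebooks, a state, a set $\mathcal V\subseteq\mathcal N$, and deterministic relay functions with countable ranges. Let $P$ be the resulting law.

To obtain a strong converse we use a change of measure, as in [24]. Let $\mathcal E_n$ be an event determined by $(X,U_{\mathcal V})$, with $P(\mathcal E_n)\ge\epsilon$ for a fixed $\epsilon>0$. A tilde marks quantities computed under $\tilde P=P(\cdot|\mathcal E_n)$. This law has two useful properties.

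- We have $\tilde P\le P/\epsilon$. Every marginal or conditional divergence of $\tilde P$ from $P$ is therefore at most $\log(1/\epsilon)$.
- Conditional laws given $(X,U_{\mathcal V})$ are the same under $\tilde P$ and $P$.

Fix $\mathcal T\subseteq\mathcal V$ with $\sigma=\sum_{k\in\mathcal T}s_k<\gamma$. With $G_0$ an independent standard Gaussian vector and $\tau\ge0$, put

$$
S=\sum_{k\in\mathcal T}\sqrt{s_k}\,Z_k,\qquad J_\tau=\tau X+\sqrt\tau\,G_0,\qquad m_\tau=\frac1{1+\sigma+\tau},\qquad L_\tau=m_\tau(S+J_\tau).
$$

If $X$ were standard Gaussian, its law given $(Z_{\mathcal T},J_\tau)$ would be Gaussian with mean $L_\tau$ and covariance $m_\tau I$. Define the bias

$$
\beta(\tau)=\tilde{\mathbb E}\,\big|\tilde{\mathbb E}[X|Z_{\mathcal T},J_\tau]-L_\tau\big|^2 .
$$

The next lemma is the threshold effect of [16], in a form that survives the conditioning.

**Lemma 3.** *Uniformly for $0\le\tau\le\gamma-\sigma$,*

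$$
\tilde{\mathbb E}|X-L_\tau|^2\le nm_\tau+o(n),\qquad\tilde I(X;Z_{\mathcal T},J_\tau)=n\mathsf C(\sigma+\tau)+o(n).
$$

*Moreover, $\int_0^{\gamma-\sigma}\beta(\tau)\,d\tau=o(n)$.*

*Proof.* Put $\omega=\sigma+\tau$. Under $P$ we have $S+J_\tau=\omega X+\sqrt\omega\,\Xi$, with $\Xi$ standard Gaussian and independent of $X$. Hence $X-L_\tau=m_\tau(X-\sqrt\omega\,\Xi)$.

The variable $|X-\sqrt\omega\,\Xi|^2-|X|^2-\omega n$ has $L^1$ norm $O(\sqrt n)$ under $P$, and hence under $\tilde P$. So, uniformly for bounded $\tau$,

$$
\tilde{\mathbb E}|X-L_\tau|^2=m_\tau^2\big(\tilde{\mathbb E}|X|^2+\omega n\big)+O(\sqrt n)\le nm_\tau+O(\sqrt n).\tag{15}
$$

Let $p(\cdot|x)$ be the channel density of $(Z_{\mathcal T},J_\tau)$, with $J_\tau$ omitted if $\tau=0$. Let $q$ be the output density for a standard Gaussian input. Bayes' rule for that input gives the identity

$$
\log\frac{p(Z_{\mathcal T},J_\tau|X)}{q(Z_{\mathcal T},J_\tau)}=n\mathsf C(\omega)+\frac{|X|^2}2-\frac{|X-L_\tau|^2}{2m_\tau}.
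$$

By the equality in (15), its expectation under $\tilde P$ is

$$
n\mathsf C(\omega)+\frac{\omega m_\tau}2\big(\tilde{\mathbb E}|X|^2-n\big)+O(\sqrt n).
$$

The mutual information under $\tilde P$ exceeds this expectation by at most $\log(1/\epsilon)$. Thus

$$
\tilde I(X;Z_{\mathcal T},J_\tau)\le n\mathsf C(\sigma+\tau)+O(\sqrt n).\tag{16}
$$

Now fix $\eta>0$ and put $\tau^*=\gamma-\sigma+\eta$. Since the code is good, $X$ can be decoded from $S+J_{\tau^*}$ with vanishing error under $P$, and hence under $\tilde P$. Also $\tilde H(X)\ge\log(\epsilon M_n)$. Fano's inequality gives $\tilde I(X;Z_{\mathcal T},J_{\tau^*})\ge n\mathsf C(\gamma)-o(n)$.

The minimum mean squared error of $X$ given $(Z_{\mathcal T},J_u)$ is $\tilde{\mathbb E}|X-L_u|^2-\beta(u)$. Integrating the I-MMSE identity from $\tau$ to $\tau^*$ and using (15),

$$
n\mathsf C(\gamma)-o(n)\le\tilde I(X;Z_{\mathcal T},J_\tau)+n\big[\mathsf C(\gamma+\eta)-\mathsf C(\sigma+\tau)\big]-\frac12\int_\tau^{\gamma-\sigma}\beta(u)\,du .
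$$

As $\eta$ is arbitrary, this gives the lower bound matching (16). Taking $\tau=0$ and using (16) gives the claim about $\beta$. ∎

**Lemma 4.** *Suppose that $\frac1n\tilde{\mathbb E}[-\log P(U_k|X)]\to a_k<\infty$ for each $k\in\mathcal T$. Then*

$$
\tilde I(X;U_{\mathcal T},Y)\le n\,\mathsf C\Big(s_0+\sum_{k\in\mathcal T}s_k(1-e^{-2a_k})\Big)+o(n).
$$

*Proof.* Put $b=\sum_{k\in\mathcal T}s_ke^{-2a_k}$, so that the claimed bound is $n\mathsf C(s_0+\sigma-b)+o(n)$. If $s_0+\sigma-b\ge\gamma$, it follows from $\tilde H(X)\le\log M_n$. Assume that $s_0+\sigma-b<\gamma$. If $\sigma=0$, the bound follows from Lemma 3 with $\tau=s_0$. So we may also assume $0<b\le\sigma$.

Set $t=\min\{s_0,b\}$ and $\bar\tau=s_0-t$. Then $\bar\tau<\gamma-\sigma$. By the last part of Lemma 3, there are $\tau_n\ge\bar\tau$ with $\tau_n\to\bar\tau$ and $\beta(\tau_n)=o(n)$. We apply Lemma 2 under $\tilde P$ with

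$$
W=(U_{\mathcal T},J_{\tau_n}),\qquad L=L_{\tau_n},\qquad m=m_{\bar\tau}.
$$

We have $bm<1$ because $b\le\sigma$. Assumption 2 is (15). Assumption 3 follows from Jensen's inequality, because $L$ is a function of $(S,W)$, which is in turn a function of $(Z_{\mathcal T},J_{\tau_n})$.

For assumption 1, condition on $(X,U_{\mathcal V})=(x,u)$. The vectors $Z_k$ are then independent. Each has its Gaussian density restricted to $\{f_k=u_k\}$ and divided by $P(u_k|x)$. Since $\tilde{\mathbb E}|\Xi_k|^2=n+O(\sqrt n)$,

$$
\tilde h(Z_k|X,U_{\mathcal V})=\tfrac n2\log(2\pi)+\tfrac12\tilde{\mathbb E}|\Xi_k|^2+\tilde{\mathbb E}\log P(U_k|X)=\tfrac n2\log(2\pi e)-na_k+o(n).
$$

The noise in $J_{\tau_n}$ is independent of $(X,Z_{\mathcal N})$. The conditional entropy power inequality therefore gives, under $\tilde P$,

$$
\operatorname{ep}(S|X,W)\ge\operatorname{ep}(S|X,U_{\mathcal V})\ge b-o(1).
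$$

Finally, $\tau_n+t\ge s_0$, so $Y$ is a degraded version of $(J_{\tau_n},Y_t)$. Lemmas 2 and 3 give

$$
\begin{aligned}
\tilde I(X;U_{\mathcal T},Y)&\le\tilde I(X;W)+\tilde I(X;Y_t|W)\\
&\le\tilde I(X;S,W)+\tfrac n2\log\big(1-(b-t)m\big)+o(n)\\
&\le\tfrac n2\log\big[(1+\sigma+\bar\tau)(1-(b-t)m)\big]+o(n).
\end{aligned}
$$

The quantity in brackets is $1+\sigma+\bar\tau+t-b=1+s_0+\sigma-b$. ∎

Taking $\mathcal E_n$ to be the sure event and passing to subsequences proves (4).

### C. From mutual information to error probability

Let

$$
\mathcal V=\{k\in\mathcal N:s_k<\gamma\},\qquad c_{\rm DF}=\sum_{k\in\mathcal V^c}c_k .
$$

Suppose that decoding succeeds with probability at least $2\epsilon>0$ along a subsequence. By fixing the private randomness, we may assume that all functions are deterministic.

*Choice of the event.* With $u=u_{\mathcal V}$, define $\imath(x;u,y)=\log\big(p(u,y|x)/p(u,y)\big)$ under $P$. Given $(u,y)$, the decoder's output lies in a list $\Lambda(u,y)$ of at most $e^{nc_{\rm DF}}$ codewords. Put $\ell=\log M_n-nc_{\rm DF}-\sqrt n$. Then

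$$
P\{X\in\Lambda,\ \imath\le\ell\}\le\frac{e^{nc_{\rm DF}}e^{\ell}}{M_n}=e^{-\sqrt n}.
$$

Hence $P\{\imath>\ell\}\ge2\epsilon-o(1)$.

We remove the dependence on $\Xi_0$ by the variance argument of [25]. We have

$$
\nabla_y\imath=\sqrt{s_0}\,\big(x-\mathbb E[X|u,y]\big),
$$

which has norm at most $2\sqrt{s_0n}$. So the variance of $\imath$ given $(X,U_{\mathcal V})$ is at most $4s_0n$. By Chebyshev's inequality, the event

$$
\mathcal E_n=\big\{\mathbb E[\imath\mid X,U_{\mathcal V}]\ge\ell-n^{2/3}\big\}
$$

has probability at least $\epsilon$ for large $n$. Conditioning on it,

$$
\tilde I(X;U_{\mathcal V},Y)\ge\tilde{\mathbb E}[\imath]-D(\tilde P_{U_{\mathcal V}Y}\|P_{U_{\mathcal V}Y})\ge n(r-c_{\rm DF})-o(n).\tag{17}
$$

*The cuts.* The numbers $\frac1n\tilde{\mathbb E}[-\log P(U_k|X)]$ lie in $[0,c_k/\epsilon]$. Pass to a subsequence on which they converge to limits $a_k$.

Under $P$, the variables $U_k$ and $Y$ are independent given $X$. The bound on conditional divergences therefore gives, for disjoint $\mathcal S,\mathcal T\subseteq\mathcal V$,

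$$
\tilde H(U_{\mathcal S}|X,U_{\mathcal T},Y)=n\sum_{k\in\mathcal S}a_k+o(n).\tag{18}
$$

In particular $a_k\le c_k$. For $\mathcal T=\mathcal V\setminus\mathcal S$, the chain rule with (17) and (18) gives

$$
nr\le\tilde I(X;U_{\mathcal T},Y)+nz_{\mathcal S}+o(n),\qquad z_{\mathcal S}=c_{\rm DF}+\sum_{k\in\mathcal S}(c_k-a_k)\ge0.\tag{19}
$$

*Case (a).* By (3), Lemma 4 applies to every $\mathcal T\subseteq\mathcal V$. Then (19) gives $r\le R_{\rm CF}(\mathcal V,\theta)+c_{\rm DF}$. Since $\mathsf C(s_k)\ge r$ for all $k\in\mathcal V^c$, we get $R_{\rm SCS}(\theta)\ge r$, a contradiction.

*Case (b).* Here $s_0<\gamma$, since $\mathsf C(s_0)\le R_{\rm SCS}(\theta)<r$. Lemma 3, with no relays and $\tau=s_0$, gives $\tilde I(X;Y)=n\mathsf C(s_0)+o(n)$. By (18),

$$
\tilde I(X;U_{\mathcal T}|Y)\le\sum_{k\in\mathcal T}\tilde I(X;U_k|Y)+o(n).
$$

Lemma 4 applies to each relay of $\mathcal V$ separately. Put $y_{\mathcal S}=\sum_{k\in\mathcal V\setminus\mathcal S}s_k(1-e^{-2a_k})/(1+s_0)$. Using $\mathsf C(x)\le x/2$ in (19), we get

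$$
2r\le2\mathsf C(s_0)+y_{\mathcal S}+2z_{\mathcal S}.
$$

The term indexed by $\mathcal S$ in (1), increased by $c_{\rm DF}$, is therefore

$$
\mathsf C(s_0)+\mathsf C(y_{\mathcal S})+z_{\mathcal S}\ge\mathsf C\big(2\mathsf C(s_0)+y_{\mathcal S}+2z_{\mathcal S}\big)\ge\mathsf C(2r).
$$

The first inequality uses $e^u(1+y)\ge1+u+y$ for $u,y\ge0$. Also $\mathsf C(s_k)\ge r\ge\mathsf C(2r)$ for $k\in\mathcal V^c$. Thus $R_{\rm SCS}(\theta)\ge\frac12\log(1+2r)$, again a contradiction. ∎

## V. Proofs of the Remaining Results

### A. Theorem 2

The lower bound in (5) follows from Theorem 1 and Fatou's lemma. It remains valid when the relays know $\theta$.

The upper bound is SCS for this topology. We use the following coding theorem [9], [11]. For every $\rho<R_{\rm CF}(\mathcal V,\theta)$, there are functions for the relays in $\mathcal V$, independent of the source codebook, with which an i.i.d. standard Gaussian codebook of rate $\rho$ is decoded with vanishing average error. The direct link is covered by treating it as one more relay whose link rate tends to infinity.

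This theorem and the point-to-point coding theorem also hold for Gaussian codewords conditioned on $|x|^2\le n$. To see this, draw three times as many words and keep the required number from those inside the ball. This succeeds with probability tending to one, and it multiplies the average error by at most three.

Fix a finite set $F$ of *nominal* states $\theta'$ with $R_{\rm SCS}(\theta')>r$.

*Code generation:*

(i) Draw $\lceil e^{nr}\rceil$ independent standard Gaussian codewords conditioned on the ball.

(ii) For each $\theta'\in F$, take a maximizing $\mathcal V$ in (2). Split the messages into $\prod_{k\in\mathcal V^c}\lfloor e^{nc_k}\rfloor$ bins of nearly equal size. For large $n$, each bin either has at most one element or is a random codebook of rate bounded below $R_{\rm CF}(\mathcal V,\theta')$. Fix the corresponding compression functions.

*Encoding part:*

(i) Among the $\theta'\in F$ with $\theta'_r\le\theta_r$ coordinatewise, the relays select the one with the smallest $s'_0$, breaking ties in a fixed order. Each relay rescales its observation and adds noise to emulate $\theta'$.

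(ii) The relays in $\mathcal V^c$ decode and send their components of the bin index. The relays in $\mathcal V$ compress.

*Decoding part:* If $s_0\ge s_0'$, the destination emulates $\theta'$ and decodes within the announced bin.

The expected error vanishes whenever $\theta$ dominates some element of $F$. It also vanishes on the direct link at each SNR $\gamma+1/j$, $j\ge1$. Form a sum of these countably many error probabilities, one per nominal state and one per $j$, with positive summable weights. Its expectation tends to zero, so some deterministic sequence of codebooks makes all of them vanish. That sequence is good.

By continuity, every state with $R_{\rm SCS}>r$ dominates a rational state with the same property. Letting $F$ exhaust these rational states proves the upper bound in (5).

We turn to (6). If $\theta$ has a density, then $R_{\rm SCS}(\theta)=r$ has probability zero, because $R_{\rm CF}$ is strictly increasing in $s_0$. It remains to show that $R_{\rm SCS}(\theta)<r$ implies (3).

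For $N=1$, (3) always holds. Otherwise let $c=\min_kc_k$, and suppose that $s_0\ge\gamma e^{-c}$ and that (3) fails. Take $\mathcal V=\mathcal N$ and $a_k=c/2$ in (1). The term $\mathcal S=\emptyset$ is at least $\mathsf C(\gamma e^{-c}+\gamma(1-e^{-c}))=r$. Every other term is at least $\mathsf C(\gamma e^{-c})+c/2\ge r$. Hence $R_{\rm SCS}(\theta)\ge r$. ∎

### B. The corollaries

For Corollary 1, put $r=\mathsf C(\gamma)$. Solving (1) and (2) for $N=1$ shows that (7) is equivalent to $R_{\rm SCS}(s_0,s_1)\ge r$. The first state limits the capacity to $r$. If (7) holds, the upper bound in (5) shows that every rate below $r$ is achievable in both states.

Conversely, suppose the compound capacity is $r$. A diagonal choice gives codes whose rates tend to $r$ and whose errors vanish in both states. Deleting repeated codewords removes only a vanishing fraction of the messages. The first state shows that these codebooks are good, so Theorem 1 gives $R_{\rm SCS}(s_0,s_1)\ge r$. ∎

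For Corollary 2, the choice $e^{-2a_1}=s_0/s_1$ equalizes the two terms in (1). Thus $R_{\rm CF}=R_{\rm SCS}=\mathsf C(s_1)$, and Theorem 1 gives the claim about good codes.

DF approaches the same rate using only the link rate $c'=\mathsf C(s_1)-\mathsf C(s_0)<c_1$. Use DF in half of the block, and CF with link rate $2c_1-c'$ in the other half. Since $R_{\rm CF}$ is strictly increasing in the link rate, the total rate exceeds $\mathsf C(s_1)$. ∎

### C. Theorem 3

For a digital relay,

$$
H(X_1|X)=I(X_1;Y|X)+o(n)\le n\mathsf C(s_{\rm r})+o(n).
$$

Pass to a subsequence on which $H(X_1|X)/n\to a$. The output $Y$ is a function of $X_1$ and $\sqrt{s_0}X+\Xi_0$. Fano's inequality and Lemma 4, with $U_1=X_1$ and no conditioning, give

$$
r\le\mathsf C\big(s_0+s_1(1-e^{-2a})\big).\tag{20}
$$

Let $\varrho=\mathbb E\langle X,X_1\rangle/n$, so that $\mathbb E|X-\varrho X_1|^2\le n(1-\varrho^2)$. By causality,

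$$
h(Z_1)\le\sum_ih\big(Z_{1,i}-\sqrt{s_1}\varrho X_{1,i}\big)\le\tfrac n2\log\big(2\pi e(1+s_1(1-\varrho^2))\big).
$$

Lemma 3 gives $I(X;Z_1)=n\mathsf C(s_1)+o(n)$, so $\varrho\to0$. Hence $\mathbb E|Y|^2\le n(1+s_0+s_{\rm r})+o(n)$. From $I(X;Y)=I(X,X_1;Y)-I(X_1;Y|X)$ we obtain

$$
r\le\mathsf C(s_0+s_{\rm r})-a.\tag{21}
$$

The bound (20) increases with $a$ and the bound (21) decreases. They meet at $1-e^{-2a}=s_{\rm r}/(1+s_0+s_1+s_{\rm r})$, which proves the theorem. ∎

## VI. Gaussian Slow-Fading Networks

Take one relay with a noiseless link, and independent Rayleigh fading on the two links leaving the source. Each receiver hears only the source and can remove the known phase, so the real model applies to each dimension. The SNRs $s_0$ and $s_1$ are exponential, with means $\bar s_0$ and $\bar s_1$.

Solving $R_{\rm SCS}(\theta)\ge r$ for the direct SNR gives the condition $s_0\ge g(s_1)$, where

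$$
1+g(s_1)=
\begin{cases}
(1+\gamma)e^{-2c_1},&s_1\ge\gamma,\\[4pt]
\dfrac{1+\gamma-s_1+\sqrt{(1+\gamma-s_1)^2+4s_1(1+\gamma)e^{-2c_1}}}2,&s_1<\gamma.
\end{cases}
$$

By Theorem 2, the smallest asymptotic error probability over all good codes and all relay functions is exactly

$$
\bar\epsilon_{\rm g}(r)=\int_0^\infty\Big(1-e^{-\max\{g(s),0\}/\bar s_0}\Big)\frac{e^{-s/\bar s_1}}{\bar s_1}\,ds .
$$

For example, let $r=c_1=\log2$, so that $\gamma=3$. As both mean SNRs grow, each outage probability below is asymptotic to $A/(\bar s_0\bar s_1)$, where $A$ is the area of the outage region.

| Strategy or bound | $A$ |
|---|---|
| DF, with the relay silent when it cannot decode | $9$ |
| SCS, optimal among good codes | $\frac{11+\sqrt{13}}4+3\log\frac{1+\sqrt{13}}2\approx6.15$ |
| Cut-set bound | $4.5$ |

As long as the source keeps a code that is optimal without the relay, no relay function recovers any part of the gap between the last two rows.
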